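# A sharp data threshold for large scale continuous-time mean-variance policy search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic mean-variance (MV) policies are often trained by replaying a fixed collection of price paths. We determine how many paths this takes when the number $d$ of assets is large. We consider linear feedback policies in a Black–Scholes market, a $d$-parameter family that contains the true optimum. The true loss is convex, but the loss replayed on $N$ paths never has a global minimum, so training can converge only to a local one. We prove that reasonable local minima appear at a sharp, explicit threshold $N/d=\alpha_c(s)$, where $s$ is the market price of risk over the horizon. Above the threshold, some local minimum has true loss within a universal factor of the optimum. Below it, none achieves even half of the optimal exponent. We show that $\alpha_c(s)\ge 2e^{2s^2}$, and that $\sqrt{2\ln\alpha_c(s)}=2s+1.517\ldots+o(1)$ for large $s$. Plug-in estimation needs no such exponential factor. When there is no local minimum, gradient flow learns a doubling strategy, whose backtests become perfect even on unseen stocks while its true Sharpe ratio tends to zero.

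## 1 Introduction

Reinforcement learning (RL) offers a direct route from market data to trading rules: one runs a parametrized policy on recorded prices and adjusts the parameters to improve the outcome. Direct policy search [6] and deep hedging [7] follow this pattern. It is attractive for MV allocation because it avoids estimating mean returns.

Market history is short, however, and the same paths must be used many times. An algorithm that replays them indefinitely optimizes an empirical objective. Convergence theorems based on fresh episodes, such as [4], do not say whether that objective has a useful minimum.

Wang [1] extended the exploratory MV framework of [2] to many assets and addressed exactly this regime of large $d$ and little data. The policies in [1] are trained for thousands of episodes on the same historical prices. They are reported to be data efficient, to reach the investment target with very little variance, and to transfer to stocks on which they were not trained. This raises the question of how much data is needed to learn a large scale MV policy by replay.

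We answer this question for methods that minimize the replayed objective over the linear feedback policies used in [1]. There is a phase transition in the number of independent paths per asset, and we locate it exactly (Theorem 1). The critical ratio grows like the fourth power of the optimal Sharpe ratio (Theorem 2). Thus better diversification makes the policy harder to learn by replay, and opens an exponential gap with plug-in estimation. We also describe how training fails (Theorem 3), and show that Gaussian exploration does not prevent the failure when there are fewer paths than assets (Theorem 4).

## 2 Notations & Background

### 2.1 Classical continuous-time MV problem

Let $Y_t=\rho t+W_t$, where $W$ is a standard $d$-dimensional Brownian motion and $\rho\ne0$ is the market price of risk. For an invertible volatility matrix $\sigma$, discounted wealth satisfies
$$dx_t=\sigma u_t\cdot dY_t,\qquad 0\le t\le T.$$
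To minimize $\operatorname{Var}x_T$ subject to $\mathbb E x_T=z>x_0$, one minimizes $\mathbb E(x_T-w)^2$ and adjusts the multiplier $w$ to meet the constraint. The solution [3] is the linear feedback $u_t=-K(x_t-w)$ with gain $K=\sigma^{-1}\rho$.

For a general gain $K\in\mathbb R^d$, put
$$\theta=\sqrt T\sigma K,\qquad m=\sqrt T\rho,\qquad s=|m|,\qquad \xi=Y_T/\sqrt T\sim\mathcal N(m,I).$$
Then
$$x_T-w=(x_0-w)e^{-\theta\cdot\xi-|\theta|^2/2},\tag{1}$$
so that $\mathbb E(x_T-w)^2=(x_0-w)^2L(\theta)$, where
$$L(\theta)=e^{|\theta-m|^2-s^2}.$$
Holding cash gives $L(0)=1$, and the optimum is $L(m)=e^{-s^2}$. For $w>x_0$ the Sharpe ratio of terminal wealth is
$$\operatorname{SR}(\theta)=\frac{e^{\theta\cdot m}-1}{\sqrt{e^{|\theta|^2}-1}}.\tag{2}$$

### 2.2 Replayed continuous-time MV problem

Suppose the agent has $N$ independent paths $Y^1,\dots,Y^N$. The average of $(x_T-w)^2$ over these paths is $(x_0-w)^2L_N(\theta)$, where
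$$L_N(\theta)=\frac1N\sum_{i=1}^N e^{-2\theta\cdot\xi_i-|\theta|^2}.\tag{3}$$
She can evaluate it by running the policy, without knowing $\rho$ or $\sigma$. Its local minima do not depend on $w\neq x_0$, and hence not on how the multiplier is updated.

The function $L_N$ is positive and tends to zero at infinity. It has no global minimum, however large $N$ is. The question is whether it has a useful local minimum.

Let $\hat m=m/s$, and let $\theta_\perp$ be the component of $\theta$ orthogonal to $m$. We call $\theta$ **reasonable** if
$$|\theta_\perp|^2\le\tfrac12\qquad\text{or}\qquad L(\theta)\le e^{-s^2/2}.$$
This is a weak requirement. It holds for every policy whose loss is within a factor $\sqrt e$ of the optimum, and for every policy that achieves half of the optimal exponent.

In limit statements, $s>0$ is fixed, $d\to\infty$, and $N/d\to\alpha\in(0,\infty)$. We write $\gamma=1/\alpha$, and "w.h.p." means with probability tending to one.

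## 3 A Sharp Threshold for Training by Replay

Let $\omega(y)$ be the positive solution of $\omega+\ln\omega=y$, and let $\zeta\sim\mathcal N(0,1)$. For unknowns $\mu,\ell\in\mathbb R$ and $R>0$, set
$$B=\sqrt{\mu^2+R^2},\qquad U=\omega(B\zeta+\ell),$$
and consider the system
$$\mathbb E\Big[\frac U{1+U}-\frac U2\Big]=\gamma,\qquad \mathbb EU^2=\gamma R^2,\qquad s\,\mathbb EU=\gamma\mu.\tag{4}$$
Define
$$\alpha_c(s)=\inf\{\alpha>0:\ \text{(4) has a solution with }R^2\le2\}.$$

**Theorem 1.** *There is a universal constant $C_0$ such that the following statements hold w.h.p.*

*(i) If $\alpha>\alpha_c(s)$, then $L_N$ has a reasonable local minimum $\hat\theta$ with $L(\hat\theta)\le C_0L(m)$.*

*(ii) If $\alpha<\alpha_c(s)$, then $L_N$ has no reasonable local minimum, and no local minimum with $|\theta|\ge10$.*

*(iii) If $\alpha<\alpha_c(s)$ and $s\ge10$, or if $\alpha<6+4\sqrt2$, then $L_N$ has no local minimum at all.*

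*(iv) For each fixed $\varepsilon>0$ and every reasonable local minimum $\theta$, the pair $(2\theta\cdot\hat m,\,2|\theta_\perp|)$ is within $\varepsilon$ of the pair $(\mu,R)$ of a solution of (4) with $R^2\le2$.*

**Proof.** See Appendix C.1. ∎

Through (2), part (iv) relates the out-of-sample Sharpe ratio to the solutions of (4). The next result gives the size of the threshold. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 2.** *For every $s>0$,*
$$\max\{6+4\sqrt2,\ 2e^{2s^2}\}\le\alpha_c(s)<\infty,$$
*and $\alpha_c$ is bounded on $(0,1]$. As $s\to\infty$,*
$$\sqrt{2\ln\alpha_c(s)}=2s+c_*+o(1),\qquad c_*=\min_{x\in\mathbb R}\Big\{x+\frac{2\varphi(x)}{\Phi(x)}\Big\}=1.517\ldots$$

**Proof.** See Appendix C.2. ∎

Since $1+\operatorname{SR}(m)^2=e^{s^2}$, the critical ratio is $\operatorname{SR}(m)^{4+o(1)}$. For a ten-year horizon and $|\rho|=0.5$, it exceeds $296$ independent ten-year paths per asset.

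The plug-in gain $\bar\xi=N^{-1}\sum_i\xi_i$ is available from the same data, because quadratic variation reveals $\sigma'\sigma$. It satisfies $L(\bar\xi)/L(m)\to e^{1/\alpha}$ for all $s$ and $\alpha$. With one path per asset, it is already within a factor $e$ of the optimum.

The exponent $2s^2$ has a simple interpretation. At $\theta=m$, the summands of (3) tilt the law of $\xi$ from $\mathcal N(m,I)$ to $\mathcal N(-m,I)$. The risk of the optimal policy therefore comes from paths on which the drift appears reversed. These have probability roughly $e^{-2s^2}$, and training needs enough of them to constrain all $d$ directions.

## 4 Consequences for RL Algorithm Design

### 4.1 What is learned without a local minimum

**Theorem 3.** *Fix $N$ and $d$.*

*(i) If $N\le d$, then $L_N$ has no local minimum. Almost surely, whenever $L_N$ has no local minimum, the flow $\dot K=-\nabla_K\ln L_N$ satisfies $|K|\to\infty$ from Lebesgue-almost every starting point.*

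*(ii) Let $|K|\to\infty$, with $w$ chosen so that the replayed mean terminal wealth is $z$. Then $x_t\to z$ on any fixed path of continuous semimartingale returns whose quadratic covariation at time $t$ is positive definite. In the true market,*
$$\operatorname{Var}x_T\to\infty,\qquad \operatorname{SR}(\theta)\to0,\qquad \mathbb P(|x_T-z|>\varepsilon)=e^{-(1/8+o(1))|\theta|^2}\quad(\varepsilon>0).$$

**Proof.** See Appendix C.3. ∎

This is a doubling strategy in the sense of [18]. On a fixed test set it reaches the target early and stays there, whichever stocks are used. So the low test variance and transfer across stocks reported for the unconstrained policy in [1] cannot by themselves establish efficiency. We do not claim that this mechanism produced those results, since the experiments use discrete rebalancing and a temporal-difference update.

### 4.2 Gaussian exploration

Consider the Gaussian policy with mean $-K(x-w)$ and covariance $\Sigma_t$. Keeping the price path fixed and resampling the actions gives
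$$dX_t=-(X_t-w)\,\sigma K\cdot dY_t+\sqrt{\operatorname{tr}(\sigma\Sigma_t\sigma')}\,d\widetilde W_t,$$
where $\widetilde W$ is an independent Brownian motion. For a random price path, this is the exploratory dynamics of [1] in law. Put
$$L_{N,t}(\theta)=\frac1N\sum_i\exp\Big(-2\theta\cdot\frac{Y^i_T-Y^i_t}{\sqrt T}-|\theta|^2\Big(1-\frac tT\Big)\Big).$$
By variation of constants, the replayed objective at temperature $\lambda>0$ is
$$(x_0-w)^2L_N+\int_0^T\Big(\operatorname{tr}(\sigma\Sigma_t\sigma')L_{N,t}-\frac\lambda2\ln\det(2\pi e\Sigma_t)\Big)dt.$$
Minimizing over $\Sigma_t$ leaves, up to a constant,
$$\mathcal J_\lambda(\theta)=(x_0-w)^2L_N(\theta)+\frac{\lambda d}2\int_0^T\ln L_{N,t}(\theta)\,dt.$$

**Theorem 4.** *For every $N$ and $\lambda>0$, the function $\mathcal J_\lambda$ is unbounded below. If $\alpha<1$, then w.h.p. it has no local minimum, simultaneously for all $\lambda>0$ and all $w$.*

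**Proof.** See Appendix C.4. ∎

### 4.3 Shorter training episodes

The optimal gain does not depend on $T$. Cutting each path into $j$ pieces gives $jN$ independent episodes with parameter $s/\sqrt j$. The threshold for $N/d$ becomes $\alpha_c(s/\sqrt j)/j$, which is $O(1/j)$ for $j\ge s^2$ by Theorem 2. In this model, the obstruction comes from training on the full investment horizon.

## 5 Related Work

The exploratory MV problem was introduced in [2] and extended to many assets in [1]. Jia and Zhou [5] showed that minimizing the squared temporal-difference error used there amounts to minimizing a quadratic variation. The obstruction studied here is different, since it arises when the correct objective is minimized on finite data. Huang, Jia and Zhou [4] proved convergence and sublinear Sharpe-ratio regret in fixed dimension with fresh episodes; formula (2) appears in their analysis. Deng, Gao and Wang [9] study regularized plug-in multiperiod portfolios in high dimensions.

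Reppen and Soner [8] showed that sufficiently rich policy classes overfit replayed paths by learning to anticipate them. Our class has one parameter per asset and contains the optimum. Thresholds for the existence of an empirical optimizer are known in convex problems. Examples are expected shortfall [10], by the replica method, and logistic regression [11]. To our knowledge, Theorem 1 is the first sharp threshold for dynamic MV policy search.

Our proof counts local minima by the Kac–Rice method, developed for empirical risks in [12, 13, 14]. The use of a proximal change of variables to recover equations like those of convex M-estimation [15] follows the idea of [13]. The work specific to our problem is to justify that step under negative curvature, control exponential weights on an unbounded domain, and prove matching existence. The exponent $2s^2$ is related to freezing in the random energy model [16] and to the sample size of importance sampling [17].

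## 6 Conclusions

Minimizing a replayed MV objective has a sharp data requirement, linear in the number of assets and exponential in the squared market price of risk over the horizon. Avoiding estimation can therefore cost far more data than estimation itself, and the resulting failure can look like success in a backtest.

Some questions remain open. For $s<10$ and $6+4\sqrt2\le\alpha<\alpha_c(s)$, we have not excluded unreasonable local minima with $|\theta|<10$. Above the threshold, we have not determined which starting points reach the good minimum. Our results also do not cover early stopping, leverage constraints, or critic-based updates that are not gradients of the replayed objective.

## References

[1] H. Wang. Large scale continuous-time mean-variance portfolio allocation via reinforcement learning. arXiv:1907.11718, 2019.

[2] H. Wang and X. Y. Zhou. Continuous-time mean-variance portfolio selection: A reinforcement learning framework. *Math. Finance* 30, 2020.

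[3] X. Y. Zhou and D. Li. Continuous-time mean-variance portfolio selection: A stochastic LQ framework. *Appl. Math. Optim.* 42, 2000.

[4] Y. Huang, Y. Jia and X. Y. Zhou. Mean-variance portfolio selection by continuous-time reinforcement learning: Algorithms, regret analysis, and empirical study. arXiv:2412.16175, 2024.

[5] Y. Jia and X. Y. Zhou. Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach. *J. Mach. Learn. Res.* 23, 2022.

[6] J. Moody and M. Saffell. Learning to trade via direct reinforcement. *IEEE Trans. Neural Netw.* 12, 2001.

[7] H. Buehler, L. Gonon, J. Teichmann and B. Wood. Deep hedging. *Quant. Finance* 19, 2019.

[8] A. M. Reppen and H. M. Soner. Deep empirical risk minimization in finance: Looking into the future. *Math. Finance* 33, 2023.

[9] Y. Deng, J. Gao and W. Wang. On reference-regulated multiperiod mean-variance portfolio optimization in high dimensions. arXiv:2606.13697, 2026.

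[10] S. Ciliberti, I. Kondor and M. Mézard. On the feasibility of portfolio optimization under expected shortfall. *Quant. Finance* 7, 2007.

[11] E. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48, 2020.

[12] A. Maillard, G. Ben Arous and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *MSML*, 2020.

[13] K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. Preprint, 2025.

[14] A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. Preprint, 2026.

[15] N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *PNAS* 110, 2013.

[16] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.

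[17] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.

[18] J. M. Harrison and D. Kreps. Martingales and arbitrage in multiperiod securities markets. *J. Econom. Theory* 20, 1979.

[19] J. Silverstein and Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.

[20] A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.* 5, 2000.

## Appendix A. The Scalar System

For $B>0$ and $U=\omega(B\zeta+\ell)$, write
$$k=\mathbb EU,\qquad M=\frac{\mathbb EU^2}k,\qquad \Delta=\frac1k\mathbb E\frac U{1+U}-\frac12.$$
System (4) is equivalent to
$$\gamma=k\Delta,\qquad R^2=M/\Delta,\qquad \mu=s/\Delta.\tag{5}$$

**Lemma A.1.**

*(a) For fixed $B$, as $\ell$ runs over $\mathbb R$, $\mathbb EU^2$ increases from $0$ to $\infty$, $M$ increases, and $\Delta$ decreases from $\frac12$ to $-\frac12$, all strictly.*

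*(b) For fixed $\mathbb EU^2$, $M$ is nondecreasing in $B$.*

*(c)* $\displaystyle \frac{1/2-\Delta}{1/2+\Delta}\le M\le\frac{1-2\Delta}{1/2+\Delta}.$

*(d) A solution of (4) with $R^2\le2$ has $\Delta\ge\frac16$, $\ 2s<\mu\le6s$, and $\alpha\ge2e^{(s+\mu/2)^2/2}$.*

**Proof.** Put $\langle f\rangle=\mathbb E[Uf]/k$ and $A=\Delta+\frac12=\langle(1+U)^{-1}\rangle$. Note that $M=\langle U\rangle$ and $\omega'=\omega/(1+\omega)$.

(a) Under $\langle\cdot\rangle$, the variable $y=B\zeta+\ell$ has density proportional to $\omega(y)e^{-y^2/(2B^2)}e^{\ell y/B^2}$. This family has a strictly monotone likelihood ratio in $\ell$. The limits follow from $\omega(y)\le e^y$, from $\omega(y)\sim e^y$ as $y\to-\infty$, and from $A\le1/k$.

(b) Let primes denote $\partial_\ell$, and let $\tau=B^2$. Gaussian expectations satisfy $\partial_\tau=\frac12\partial_\ell^2$, and $(\mathbb EU^2)'=2(k-k')$. Along a level curve of $\mathbb EU^2$, therefore,
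$$\frac{dk}{d\tau}=\frac{k''}2-\frac{k'(k'-k'')}{2(k-k')}=\frac{kk''-k'^2}{2(k-k')}\le0,$$
because $k'/k=A$ is decreasing and less than $1$.

(c) Jensen's inequality gives $A\ge1/(1+M)$. Gaussian integration by parts gives $\langle\zeta\rangle=BA$ and $\langle\zeta U\rangle=2B(1-A)$. Since $U$ increases with $\zeta$, we have $\langle\zeta U\rangle\ge\langle\zeta\rangle M$.

(d) By (c) and (5), $\frac12-\Delta\le M\le2\Delta<1$, which gives the bounds on $\Delta$ and $\mu$. Relative entropy with respect to $\mathcal N(0,1)$ is at least half the squared mean. Hence
$$\tfrac12B^2A^2\le\langle\ln(U/k)\rangle\le\ln(M/k)\le\ln(1/k).$$
Finally, $BA\ge\mu A=s+\mu/2$ and $\alpha=1/(k\Delta)\ge2/k$. ∎

## Appendix B. Counting Local Minima

Write $\xi_i=m-G_i$ with $G_i$ standard Gaussian, and put
$$\beta=2\theta,\qquad \mu=\beta\cdot\hat m,\qquad R=|\beta_\perp|,\qquad B=|\beta|.$$
We study $F=\Lambda-Q$, where
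$$\Lambda(\beta)=\ln\frac1N\sum_ie^{\beta\cdot G_i},\qquad Q(\beta)=s\mu+\frac{B^2}4-\frac{P_1(B^2)+P_2(R^2)}2.$$
In the *free case*, $P_1=P_2=0$ and $F=\ln L_N$. In the *confined case*, $P_1$ and $P_2$ are smooth nondecreasing penalties, and we count only minima with $(\mu,R)$ in a fixed compact set on which they are finite. In both cases
$$\nabla Q=a\beta+b\hat m,\qquad a=\tfrac12-P_1'-P_2'\le\tfrac12,\qquad b=s+\mu P_2',$$
and $\nabla^2Q=aI$ on $V=\{\beta,m\}^\perp$. Constants $C$ may change from line to line and may depend on $s$, $\gamma$ and the confinement.

### B.1 A determinant bound

Let $\det_+$ equal the determinant on positive semidefinite matrices and zero elsewhere. It is monotone in the semidefinite order. For nonnegative weights $h_i$ with average $1$, and independent standard Gaussian vectors $A_i\in\mathbb R^{d-2}$, define
$$S=\frac1N\sum_ih_iA_iA_i',\qquad D_N(h,a)=\mathbb E\,{\det}_+(S-aI).$$
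The trace of $S$ is a convex combination of $\chi^2_{d-2}$ variables, so
$$\mathbb Ee^{\varepsilon\operatorname{tr}S}\le(1-2\varepsilon)^{-d/2}\qquad(0<\varepsilon<\tfrac12).\tag{6}$$
In particular, the first two moments of $\det_+(S-aI)$ are at most $C^N$ for bounded $a$.

**Lemma B.1.** *Suppose that $a_N\to a\le\frac12$, that the weights have bounded mean square, and that their empirical law converges to the law of $h$. Put*
$$J(\kappa,y)=\mathbb E\ln(1+\kappa h)-y\kappa+\gamma\ln\frac\gamma{e\kappa},\qquad \mathcal D=\limsup\frac1N\ln D_N(h,a_N).$$
*Then $\mathcal D\le J(\kappa,a)$ for every $\kappa>0$ with $\kappa\le4\gamma$ or $\kappa^2\mathbb Eh^2\le2\gamma$. If $a=\frac12$ and $\gamma>\frac32-\sqrt2$, then $\mathcal D=-\infty$.*

**Proof.** We have $\mathbb Eh=1$. By the Marchenko–Pastur theorem for general weights [19], the spectral law of $S$ converges to a law $\varrho$ such that, for $y<0$, the number $\kappa_y=\gamma\int(x-y)^{-1}\varrho(dx)$ is a zero of
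$$\psi_y(\kappa)=\mathbb E\frac{\kappa h}{1+\kappa h}-y\kappa-\gamma=\kappa\,\partial_\kappa J(\kappa,y).$$

Let $f$ be Lipschitz and constant for large arguments. Fixed deviations of $(d-2)^{-1}\operatorname{tr}f(S)$ from $\int f\,d\varrho$ have probability at most $e^{-N^2/C}$. Indeed, truncating the weights at $H$ changes $S$ by rank at most $N/H$. After truncation, $\operatorname{tr}f(S)$ is an $O(\sqrt H)$-Lipschitz function of the Gaussian entries, and Gaussian concentration applies, as in [20].

If $\varrho$ charges $(-\infty,a)$, this estimate and Cauchy–Schwarz give $\mathcal D=-\infty$. Assume it does not. By analyticity, $\psi_y(\kappa_y)=0$ for all $y<a$. For $a=\frac12$, Jensen's inequality then gives $\gamma\le(1-\sqrt y)^2$ for all $0<y<\frac12$. This proves the last assertion.

Fix $y<a$ and $\varepsilon>0$. For large $N$ and $x\ge\max(a_N,0)$, bound $\ln(x-a_N)$ by $f(x)+\varepsilon x$, where $f$ is a truncation of $\ln(x-y)$. Concentration, (6) and Cauchy–Schwarz give, as $\varepsilon\downarrow0$,
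$$\mathcal D\le\gamma\int\ln(x-y)\,\varrho(dx)=J(\kappa_y,y).$$
The equality holds because both sides have derivative $-\kappa_y$ in $y$, and both equal $\gamma\ln|y|+o(1)$ as $y\to-\infty$.

Every $\kappa<\kappa_y$ equals $\kappa_{y'}$ for some $y'<y$, so $\psi_y<0$ on $(0,\kappa_y)$. Hence $J(\kappa_y,y)\le J(\kappa,y)$, unless $\psi_y$ has a zero $\kappa_+<\kappa$ with $\psi_y'(\kappa_+)\le0$. At such a zero, put $r=(1+\kappa_+h)^{-1}$ and $\langle f\rangle=\mathbb E[hf]$. Then $\langle r^2\rangle\le y<\frac12$, and
$$\gamma=\kappa_+(\langle r\rangle-y)\le\kappa_+\langle r-r^2\rangle=\kappa_+^2\langle hr^2\rangle.$$
The right side is at most $\kappa_+/4$. Since $r$ decreases in $h$, it is also at most $\kappa_+^2\langle h\rangle\langle r^2\rangle\le\frac12\kappa_+^2\mathbb Eh^2$. Thus $\kappa>4\gamma$ and $\kappa^2\mathbb Eh^2>2\gamma$, contrary to the hypothesis. Let $y\uparrow a$. ∎

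### B.2 The first moment

At a point $\beta\neq0$, put
$$v_i=G_i\cdot\beta/B,\qquad c=\Lambda(\beta),\qquad h_i=e^{Bv_i-c},\qquad q=\frac1N\sum_ih_i^2\ge1.$$
Its *configuration* is $(\mu,R,q,c,\nu)$, where $\nu$ is the empirical law of the $v_i$. Laws carry the weak topology. For any configuration, write $h=e^{Bv-c}$ and $\langle f\rangle=\int fh\,d\nu$, and let $\mathrm{KL}(\nu)$ be relative entropy with respect to $\mathcal N(0,1)$. Define
$$\Sigma(\kappa)=-\mathrm{KL}(\nu)+\frac\gamma2\ln\frac{eR^2}{\gamma q}-\frac{b^2R^2}{2B^2q}+J(\kappa,a),$$
with the expectation in $J$ taken under $\nu$.

Call $\kappa>0$ *allowed* if $\kappa\le4\gamma$ or $\kappa^2q\le2\gamma$. Call a configuration *admissible* if $R>0$, if $\Sigma(\kappa)\ge0$ for all allowed $\kappa$, and if
$$\langle1\rangle=1,\qquad\langle h\rangle\le q,\qquad\langle v\rangle=aB+b\mu/B.\tag{7}$$
In the free case we also require $\gamma\le\frac32-\sqrt2$ and
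$$\langle v^2\rangle-\langle v\rangle^2\ge\tfrac12.\tag{8}$$

**Proposition B.2.** *If a closed set of configurations contains no admissible one, then w.h.p. no local minimum of $F$ has its configuration in that set.*

**Proof.** W.h.p. the matrix with rows $G_i$ has norm at most $C\sqrt N$. On this event, $\int v^2d\nu\le C$ for every $\beta$, and every critical point under consideration has $B\le N$. We count only points with these two properties. The radial first- and second-order conditions show that local minima satisfy (7), and (8) in the free case.

*Step 1: the counting formula.* Let $\bar G$ be the sample mean. The function $\Lambda(\beta)-\beta\cdot\bar G$ depends only on the centered sample, which is independent of $\bar G\sim\mathcal N(0,I/N)$. Given the centered sample, the critical points are thus the preimages of $\bar G$ under a smooth map with derivative $-\nabla^2F$. By Sard's theorem they are almost surely nondegenerate, and the area formula gives their expected number.

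Fix $\beta$ and condition on the centered projections $\tilde v_i$, which determine $p_i=h_i/N$. The radial equation forces $v_i=\tilde v_i+t$, where
$$t=aB+b\mu/B-\sum_ip_i\tilde v_i.$$
It contributes the $\mathcal N(0,1/N)$ density $\varphi_N(t)$. The component of $\sum_ip_iG_i$ orthogonal to $\beta$ is $\mathcal N(0,qI/N)$, and it must equal a given vector of length $|b|R/B$. It contributes
$$(2\pi q/N)^{-(d-1)/2}e^{-Nb^2R^2/(2B^2q)}.$$

By the Hadamard–Fischer inequality, $\det_+\nabla^2F$ is at most $\det_+$ of its $V$-block times the positive parts of the two remaining diagonal entries, one of them radial. Their product has polynomially bounded conditional mean and is conditionally independent of the $V$-block.

Conditioning restricts the columns of the sample in $V$ to $p^\perp$. So the $V$-block has the law of $S-aI$, with the weights replaced by the eigenvalues of $\operatorname{diag}(h)$ compressed to $p^\perp$. By interlacing, its expected $\det_+$ is at most $D_N(h,a)$.

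Now integrate over the direction of $\beta_\perp$ and use Stirling's formula. The expected number of local minima with configuration in a set $\mathcal E$ is at most
$$e^{o(N)}\iint\mathbb E\Big[\varphi_N(t)\Big(\frac{eR^2}{\gamma q}\Big)^{\frac{d-2}2}e^{-\frac{Nb^2R^2}{2B^2q}}D_N(h,a)\mathbf 1_{\mathcal E}\Big]d\mu\,dR.\tag{9}$$

*Step 2: compactness.* Since $D_N\le C^N$, formula (9) shows that w.h.p. every local minimum has $1\le q\le CR^2$.

In the free case we must also bound $B$. For a small constant $\eta>0$, at least $\eta N$ of the weights at a local minimum exceed $\eta$. Otherwise some unit vector $u$ is orthogonal to all the corresponding $G_i$, and $u'\nabla^2Fu\le C\eta-\frac12<0$. One of these $\eta N$ indices has $v_i\le C$, so $c\le C(1+B)$. By Jensen's inequality,
$$B^2/2-sB\le B\langle v\rangle=c+\langle\ln h\rangle\le C(1+B)+\ln(CB^2).$$
Hence $B\le C$.

In both cases $B\int v\,d\nu\le c\le B\langle v\rangle$, so $c$ is bounded. Thus w.h.p. all configurations of local minima lie in a fixed compact set $\mathcal K$, on which $R$ is bounded away from zero. The bound on $\int h^2d\nu$ makes $h$, $vh$ and $v^2h$ uniformly integrable. Therefore (7) and (8) pass to limits in $\mathcal K$.

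*Step 3: the local estimate.* Take a point of $\mathcal K$ that is not admissible. If it violates (7), or (8) in the free case, some neighborhood of it in $\mathcal K$ contains no configuration of a local minimum.

Otherwise, apply (9) to a small neighborhood. For an independent $\bar v\sim\mathcal N(0,1/N)$,
$$\varphi_N(t)\le C\sqrt N\,\mathbb P(|\bar v-t|\le N^{-1/2})\quad\text{for all }t,$$
and the variables $\tilde v_i+\bar v$ are independent standard Gaussians. By Sanov's theorem, $\mathbb E[\varphi_N(t)\mathbf 1_{\mathcal E}]$ has exponential rate at most $-\mathrm{KL}(\nu)$ in the limit as the neighborhood shrinks. Lemma B.1 applies to every convergent sequence of weights, so its bound is uniform in the same limit.

The rate of (9) is therefore at most $\Sigma(\kappa)$ for every allowed $\kappa$. In the free case it is $-\infty$ if $\gamma>\frac32-\sqrt2$. Hence some neighborhood has exponentially small expected count. A finite cover and Markov's inequality finish the proof. ∎

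### B.3 Admissible configurations

**Lemma B.3.** *Consider an admissible configuration, and put $\kappa_0=R\sqrt{\gamma/q}$.*

*(a) If $\kappa_0$ is allowed, in particular if $R^2\le2$, then for some $\ell$ the variable $U=\omega(B\zeta+\ell)$ satisfies*
$$\mathbb E\Big[\frac U{1+U}-aU\Big]=\gamma,\qquad\mathbb EU^2=\gamma R^2,\qquad b\,\mathbb EU=\gamma\mu.\tag{10}$$

*(b) In the free case, if $s\mu\ge0.29B^2$, then $(\mu,R)$ belongs to a solution of (4) and $R^2<2$.*

*(c) In the free case, $B\ge2s$. If $B\ge20$, then $s\mu>0.29B^2$.*

**Proof.** Let $\nu_\kappa$ be the law of $v+\kappa h/B$ under $\nu$. This map has derivative $1+\kappa h$, so
$$\mathrm{KL}(\nu_\kappa)=\mathrm{KL}(\nu)-\int\ln(1+\kappa h)\,d\nu+\frac{\kappa\langle v\rangle}B+\frac{\kappa^2\langle h\rangle}{2B^2}.$$
Put $x=\kappa^2/\kappa_0^2$. By (7),
$$\Sigma(\kappa)=-\mathrm{KL}(\nu_\kappa)+\frac{\kappa b\mu}{B^2}+\frac{\kappa^2\langle h\rangle}{2B^2}-\frac{b^2R^2}{2B^2q}-\frac\gamma2(1+\ln x).\tag{11}$$

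(a) At $\kappa=\kappa_0$, identity (11) becomes
$$\Sigma(\kappa)=-\mathrm{KL}(\nu_\kappa)-\frac{\kappa^2(q-\langle h\rangle)}{2B^2}-\frac{(\kappa q\mu/R-bR)^2}{2B^2q}.$$
All three terms must vanish. Hence $\zeta=v+\kappa h/B$ is standard normal under $\nu$. The variable $U=\kappa h$ satisfies $U+\ln U=B\zeta+\ln\kappa-c$. Moreover $\mathbb EU=\kappa$, $\ \mathbb EU^2=\kappa^2q=\gamma R^2$, and $b\kappa=\gamma\mu$.

Gaussian integration by parts gives
$$\kappa B\langle v\rangle=B^2\,\mathbb E\frac U{1+U}-\gamma R^2.$$
By (7), the left side equals $a\kappa B^2+\gamma\mu^2$. This yields the first equation of (10).

(b) Put $\delta=s\mu/B^2\ge0.29$. Suppose that $\kappa_0>4\gamma$. Then $\kappa=\gamma/\delta$ is allowed and $x<1$. With $r=\mu^2/B^2\le1$, identity (11) gives
$$\Sigma(\kappa)\le\frac\gamma2\Big(1+x-rx-\frac1{rx}-\ln x\Big)\le\frac\gamma2\Big(1-\frac1x-\ln x\Big)<0,$$
a contradiction. Thus (a) applies. By (5), $\Delta=s/\mu\ge\delta\ge0.29$. Lemma A.1(c) then gives
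$$R^2=\frac M\Delta\le\frac{0.42}{0.29\cdot0.79}<2.$$

(c) Put $X=R^2/(4\gamma q)$. Since $J(2\gamma,\frac12)\le-\gamma\ln2$, the inequality $\Sigma(2\gamma)\ge0$ gives
$$0\le\mathrm{KL}(\nu)\le\frac\gamma2\Big(1+\ln X-\frac{4s^2}{B^2}X\Big).$$
As $1+\ln X\le X$, it follows that $B\ge2s$ and $\mathrm{KL}(\nu)\le B^2/(8q)$.

Suppose that $B\ge20$ and $s\mu\le0.29B^2$, so that $\langle v\rangle\le0.79B$. We contradict (8). Define $v_0$ by $B^2h/q=e^{B(v-v_0)}$. Then $\langle e^{B(v-v_0)}\rangle\le B^2$, and Markov's inequality gives
$$\langle(v-v_0)_+^2\rangle\le\frac{4\ln^2B+4\ln B+2}{B^2}\le\frac{50}{400}.\tag{12}$$

For the lower tail, use the Hellinger bound $\int(\sqrt{d\nu}-\sqrt{d\Phi})^2\le\mathrm{KL}(\nu)$. For $f\ge0$ supported on $(-\infty,v_0]$, the triangle inequality in $L^2$ gives
$$\Big|\langle f\rangle^{1/2}-\Big(\int fh\,d\Phi\Big)^{1/2}\Big|\le\Big(\frac18\sup_vf(v)e^{B(v-v_0)}\Big)^{1/2}.\tag{13}$$
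Taking $f=\mathbf 1_{v\le v_0}$ shows that $h\,d\Phi$ has mass at most $(1+8^{-1/2})^2$ on this half-line. After normalization, it is the law $\mathcal N(B,1)$ conditioned on $v\le v_0$.

Let $v_1=\min(v_0,0.82B)$. Under that conditioned law, $(v_1-v)_+$ is stochastically dominated by an exponential variable of rate $0.18B$. Taking $f=(v_1-v)_+^2$ in (13) gives
$$\langle(v_1-v)_+^2\rangle^{1/2}\le(1+8^{-1/2})\frac{\sqrt2}{0.18B}+\frac2{\sqrt8\,eB}<\frac{11}B.$$
Hence $v_1\le\langle v\rangle+11/B<0.82B$, and so $v_1=v_0$. Together with (12), this gives $\langle(v-v_0)^2\rangle\le171/400<\frac12$, contradicting (8). ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 1

*Parts (ii)–(iv).* If $L(\theta)\le e^{-s^2/2}$, then $|\theta-m|\le s/\sqrt2$. This ball is contained in the ball $|\theta|^2\le(1+1/\sqrt2)\,\theta\cdot m$, on which $s\mu\ge0.29B^2$. So every reasonable point lies in the closed set
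$$\{R^2\le2\}\cup\{s\mu\ge0.29B^2\}.$$
By Lemma B.3, every free admissible configuration in this set, or in $\{B\ge20\}$, gives a solution of (4) with $R^2\le2$. Proposition B.2 now yields (ii) and (iv).

If $s\ge10$, every admissible configuration has $B\ge20$, so there is none when $\alpha<\alpha_c(s)$. There is also none when $\alpha<6+4\sqrt2=(\frac32-\sqrt2)^{-1}$. This proves (iii).

*Part (i).* Choose a solution $(\mu_0,R_0,\ell_0)$ of (4), with $R_0^2\le2$, at a ratio $\alpha_0<\min(\alpha,2\alpha_c(s))$. Denote its associated quantities by $\gamma_0>\gamma$, $B_0$, $M_0$ and $\Delta_0$.

For small $\eta>0$, let $P_1$ vanish up to $B_0^2-\eta$ and blow up at $B_0^2$. Let $P_2$ vanish up to $R_0^2-\eta$ and blow up at $R_0^2$. Then $F$ has a minimizer on $\{B<B_0,\ R<R_0\}$. Since $F(0)=0$ and $\Lambda(\beta)\ge\beta\cdot\bar G$, w.h.p. the minimizer lies in a fixed compact sublevel set of the penalties. We show that the penalties vanish near it.

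By Lemma B.3(a), an admissible configuration in this domain satisfies (10), that is,
$$R^2=\frac M{\Delta+P_1'+P_2'},\qquad\mu(\Delta+P_1')=s,\qquad\mathbb EU^2=\gamma R^2\le\gamma R_0^2.$$
Let $M_1$ be the value of $M$ at $B=B_0$ and $\mathbb EU^2=\gamma R_0^2$. By Lemma A.1(a) and (b), $M\le M_1<M_0<1$. Part (c) of that lemma gives $\Delta>0$. Consequently,
$$0<\mu\le s/\Delta,\qquad R^2\le M_1\mu/s.$$

Since $R_0^2=M_0\mu_0/s$, the second inequality together with $R\ge R_0$ would force $\mu>\mu_0$, and hence $B>B_0$. By compactness, $R^2\le R_0^2-\eta_0$ for some $\eta_0>0$ independent of $\eta$.

Take $\eta<\eta_0$ sufficiently small. If $B^2\ge B_0^2-\eta$, then Lemma A.1(a), continuity and $\gamma<\gamma_0$ give $\Delta>\Delta_0$. This implies $\mu<\mu_0$ and $B^2<B_0^2-\eta_0$, a contradiction.

Thus no admissible configuration has $B^2\ge B_0^2-\eta$ or $R^2\ge R_0^2-\eta$. By Proposition B.2, w.h.p. the penalties vanish near the minimizer. It is then a local minimum of $L_N$ with $R^2<2$ and $B<B_0$.

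By (iv), this minimum has $2s-o(1)\le\mu\le\mu_0+\sqrt2$. Lemma A.1(d) gives
$$\mu_0-2s\le\min\Big\{4s,\ 2\big(\sqrt{2\ln(2\alpha_c(s))}-2s\big)\Big\}.$$
This is bounded uniformly in $s$ by Theorem 2, whose proof is independent of the present one. Hence
$$\ln\frac{L(\hat\theta)}{L(m)}=\frac{(\mu-2s)^2+R^2}4$$
is bounded by a universal constant. ∎

### C.2 Proof of Theorem 2

The lower bounds follow from Lemma A.1(d) and the inequality $u/(1+u)-u/2\le\frac32-\sqrt2$ for $u\ge0$.

For finiteness, fix $B^2=4s^2+2$. By Lemma A.1, as $\ell$ increases from $-\infty$ to the point where $\Delta=0$, the quantity $\Delta^2B^2-\Delta M$ moves continuously from $s^2+\frac12$ to $0$. Where it equals $s^2$, the formulas (5) define a solution with $R^2=B^2-s^2/\Delta^2\le2$. For $s\le1$, this value of $\ell$ is bounded below and $\Delta\ge\frac16$. Hence $\gamma=k\Delta$ is bounded away from zero.

For the asymptotics, write $\ell=-B(B+x)$ and
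$$Z=\exp\big(-\omega(B(\zeta-x))\big)\in(0,1).$$
Use $\omega(y)=e^{y-\omega(y)}$, shift the Gaussian variable by $B$, and recall that $\mathbb E[\zeta U]/k=B(\frac12+\Delta)$. This gives
$$k=e^{-B^2/2-Bx}\,\mathbb EZ,\qquad B\Big(\frac12-\Delta\Big)=-\frac{\mathbb E[\zeta Z]}{\mathbb EZ}.\tag{14}$$
If $B\to\infty$ and $x\to\bar x\in\mathbb R$, then $Z\to\mathbf 1_{\zeta<\bar x}$ almost surely, and the second expression tends to $\varphi(\bar x)/\Phi(\bar x)$. Along solutions with $R^2\le2$, we have $s=\Delta\mu=\Delta B+o(1)$. Therefore
$$\sqrt{2\ln\alpha}=B+\bar x+o(1)=2s+\bar x+\frac{2\varphi(\bar x)}{\Phi(\bar x)}+o(1).\tag{15}$$

For the upper bound, fix $x$ at the minimizer defining $c_*$ and let $B\to\infty$. Then $\Delta\to\frac12$, and $M\to0$ by Lemma A.1(c). Setting $R^2=M/\Delta$ and $s=\Delta\sqrt{B^2-R^2}$ gives solutions with $R^2\le2$. By continuity, they cover all large $s$. Now apply (15).

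For the lower bound, take solutions with $R^2\le2$, $s\to\infty$, and $\sqrt{2\ln\alpha}-2s$ bounded above. By (14), $\ln\alpha\ge B^2/2+Bx$. Since $B\ge2s$, the values of $x$ are bounded above.

By Lemma A.1(d), $\mu-2s$ is bounded, and hence so is $B(\frac12-\Delta)=B(\mu-2s)/(2\mu)$. This quantity decreases in $x$ for fixed $B$, and $\varphi(x)/\Phi(x)\to\infty$ as $x\to-\infty$. Thus $x$ is also bounded below. Applying (15) along convergent subsequences completes the proof. ∎

### C.3 Proof of Theorem 3

(i) Let $p_i\propto e^{-2\theta\cdot\xi_i}$ be probability weights. Then
$$\nabla\ln L_N=-2\theta-2\sum_ip_i\xi_i,\qquad\nabla^2\ln L_N=4\operatorname{Cov}_p(\xi)-2I.$$
The covariance has rank at most $N-1$, so there is no local minimum if $N\le d$.

Along the flow, $\frac d{dt}|K|^2=4|\theta|^2+4\theta\cdot\sum_ip_i\xi_i$. This is at least $2|\theta|^2$ when $|\theta|\ge2\max_i|\xi_i|$. Every unbounded orbit therefore tends to infinity.

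The critical points lie in a bounded set, and are almost surely nondegenerate by Step 1 of Proposition B.2. There are thus finitely many, and every bounded orbit converges to one of them. If none is a local minimum, their stable manifolds have dimension less than $d$ and form a null set.

(ii) Let $\bar Z$ be the training average of the exponential factor in (1). Then $\bar Z\to0$, so $w=(z-x_0\bar Z)/(1-\bar Z)\to z$. For cumulative excess returns $\mathcal R$,
$$x_t-w=(x_0-w)\exp\big(-K\cdot\mathcal R_t-\tfrac12K'[\mathcal R]_tK\big)\to0.$$
In the true market, $\operatorname{Var}x_T=(w-x_0)^2e^{-2\theta\cdot m}(e^{|\theta|^2}-1)\to\infty$, and (2) tends to zero. By (1), for large $|\theta|$ the event $|x_T-z|>\varepsilon$ is the event that a standard normal variable exceeds $|\theta|/2+O(1)$. ∎

### C.4 Proof of Theorem 4

For fixed paths, $\ln L_{N,t}(\theta)\le C|\theta|-(1-t/T)|\theta|^2$, and $L_N$ is bounded. This proves the first assertion.

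For the second, put $u=t/T$ and write
$$(Y^i_T-Y^i_t)/\sqrt T=(1-u)\xi_i-b^i_u,$$
where the $b^i$ are standard Brownian bridges independent of the $\xi_i$. Let $\Pi$ be the projection onto the orthogonal complement of $\xi_1,\dots,\xi_N$, which has dimension $n=d-N$. Let $V_\theta$ be the part of this complement orthogonal to $\theta$. It has dimension at least $n-1$.

For $v\in V_\theta$, we have $L_N(\theta+v)=L_N(\theta)e^{-|v|^2}$, so the Hessian of $L_N$ is negative on $V_\theta$. The trace of $\nabla^2\ln L_{N,t}$ over $V_\theta$ is at most
$$4\max_i|\Pi b^i_u|^2-2(1-u)(n-1),$$
which does not depend on $\theta$. Each $|\Pi b_u^i|^2$ has law $u(1-u)\chi_n^2$. Since $\ln N=o(n)$, the maximum of $N$ variables with law $\chi^2_n$ is $n+o(n)$ in $L^1$. The integral of the bound over $u\in[0,1]$ is therefore
$$n\big(\tfrac23-1+o_{\mathbb P}(1)\big).$$
W.h.p. it is negative. On that event, $\nabla^2\mathcal J_\lambda$ has a negative eigenvalue at every $\theta$, for every $\lambda>0$ and every $w$. ∎
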